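# The Exact Exponent of the Worst-Case Basin of Attraction of Lightly Regularized Newton Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton tracking is a decentralized second-order algorithm with a penalty parameter $\alpha$ and a Hessian regularization $\epsilon$. Its known global guarantee requires heavy regularization. We ask how small the initial local gradients must be for it to converge without that requirement. The local functions are $\mu$-strongly convex and $L$-smooth with Lipschitz Hessians, and $\epsilon>2\alpha$. We identify an exponent $\gamma\in[0,1/2)$ such that, for every $\theta>\gamma$, local gradients below a constant times $n^{-\theta}$ guarantee convergence on every connected network of $n$ nodes. This exponent is exact whenever $\epsilon$ is below an explicit bound, which equals $(L-\mu)^2/(16\mu)-L/2$ or more if $\alpha\ge\mu$. In that range, for every $\theta\in(0,\gamma)$, we construct divergent examples on bounded-degree expanders in which all nodes start at the optimal solution with local gradients $O(n^{-\theta})$. The exponent is positive if and only if $\alpha(2\epsilon-\mu)>\mu^2$. We also show that any such tuning whose rate on quadratics is much better than $1-\mu/L$ has a worst-case basin almost as small as $n^{-1/2}$.

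## I. INTRODUCTION

We consider $n$ nodes of a connected undirected network that cooperate to find
$$x^*=\arg\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x).\tag{1}$$
The function $f_i$ is known only to node $i$. It is $\mu$-strongly convex and $L$-smooth, and its Hessian is $M$-Lipschitz.

First-order methods solve (1) from any starting point. For example, EXTRA needs $O(L/\mu+\kappa_g)$ iterations per digit, where $\kappa_g$ is the condition number of the network [5]. Second-order methods such as DQM [3], ESOM [4], and the Newton tracking algorithm of Zhang, Ling and So [1] aim to do better on ill-conditioned problems. Theorem 1 of [1] proves global linear convergence of Newton tracking with mixing matrix $W$ when
$$\epsilon-\alpha\lambda_{\max}(I_n-W)>4L^2/\mu.\tag{2}$$
Under (2) the regularization dominates the Hessian, and even identical quadratics can require $\Omega(L^2/\mu^2)$ iterations per digit. The journal version [2] gives a complexity bound for iterates close to the solution, which also contains the term $L^2/\mu^2$.

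The natural way to improve these results is to drop (2) and prove a local theorem, as for Newton's method. Exact asymptotic rates are available for distributed ADMM [6]. Other decentralized Newton methods obtain fast local or global convergence by exchanging Hessians or using several consensus rounds per iteration [7]–[9]. To our knowledge, the size of the basin of attraction of Newton tracking has not been determined.

In the spirit of the Kantorovich theorem [10], we measure the difficulty of starting at the origin by
$$\mathcal K\triangleq\frac{M}{\mu^2}\max_i\|\nabla f_i(0)\|.$$
A centralized Newton step on $F=\frac1n\sum_if_i$ satisfies $\|\nabla F(x^+)\|\le\frac{M}{2\mu^2}\|\nabla F(x)\|^2$. Hence Newton's method converges whenever $\mathcal K<2$, for every $n$. Let $R_n$ be the corresponding worst-case threshold for Newton tracking on at most $n$ nodes. For fixed $\mu<L$ and $\epsilon>2\alpha>0$, we prove the following.

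1. We have $R_n\ge n^{-\gamma-o(1)}$, where $\gamma<1/2$ is defined in (7). The bound is uniform in the dimension and the spectral gap, and the local Hessians need not commute (Theorem 1).
2. If $\epsilon$ satisfies the upper bound (18), then $R_n=n^{-\gamma+o(1)}$ (Theorem 2). For $\mu\le\alpha\le\epsilon/4$ and large $L/\mu$, this covers all $\epsilon$ up to a constant fraction of the value required by (2).
3. For each $\theta<1/2$, one sequence of expanders yields a dichotomy for all tunings. Either the convergence factor on some quadratic is at least $1-O(\mu/L)$, or divergence occurs with $\mathcal K=O(n^{-\theta})$ (Theorem 3).

The cause of divergence is focusing. Tiny disagreements among many nodes travel through the network as a wave. The wave loses Euclidean energy, but it concentrates on a few nodes and pushes them out of the region where their quadratic models are accurate.

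**Notations.** Bold letters denote stacked vectors $\mathbf x=[x_1;\dots;x_n]$ and matrices acting on them. The Euclidean norm is $\|\cdot\|$, and $\|\mathbf x\|_{\mathbf B}^2=\mathbf x^T\mathbf B\mathbf x$. We write $\|\mathbf x\|_s=(\sum_i\|x_i\|^s)^{1/s}$ and $\|\mathbf x\|_\infty=\max_i\|x_i\|$, and use the same symbols for induced norms. The conjugate transpose is $\dagger$, and $\hat\lambda_{\min}$ is the smallest nonzero eigenvalue. The generating series of a sequence is $\hat x(r)=\sum_{t\ge0}x^tr^{-t}$. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters such as $\mu,L,\alpha,\epsilon,\theta$, but never on $n$ or $p$.

## II. Problem Formulation and the Critical Exponent

### A. Problem Formulation

**Assumption 1.** The mixing matrix $W$ is nonnegative, symmetric and doubly stochastic. Its diagonal is positive, and its positive off-diagonal entries are the edges of a connected graph.

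**Assumption 2.** Each $f_i$ satisfies $\mu I_p\preceq\nabla^2f_i\preceq LI_p$, where $0<\mu<L$, and $\nabla^2f_i$ is $M$-Lipschitz with $M>0$.

**Assumption 3.** The parameters satisfy $\epsilon>2\alpha>0$.

These assumptions hold throughout. Put $f(\mathbf x)=\sum_if_i(x_i)$, $\mathbf W=W\otimes I_p$, $\mathbf A=\alpha(\mathbf I-\mathbf W)$ and $\mathbf Q=\epsilon\mathbf I-\mathbf A$. Assumption 3 makes the matrix $\mathbf Q$, which defines the metric in [1], uniformly positive definite over all networks.

We use the primal-dual form of Newton tracking derived in [1]. With $\mathbf d^t=\mathbf x^{t+1}-\mathbf x^t$, it reads
$$(\nabla^2f(\mathbf x^t)+\epsilon\mathbf I)\,\mathbf d^t=-\mathbf q^t,\qquad \mathbf q^t\triangleq\nabla f(\mathbf x^t)+\mathbf y^t+\mathbf A\mathbf x^t,\qquad \mathbf y^{t+1}=\mathbf y^t+\mathbf A\mathbf x^{t+1}.\tag{3}$$
The initialization is that of [1], namely $\mathbf x^0=\mathbf y^0=\mathbf 0$.

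For fixed $\mu,L,\alpha,\epsilon$, let $R_n\in[0,\infty]$ be the supremum of all $R$ with the following property: in every dimension and on every network of at most $n$ nodes, $\mathcal K\le R$ implies $x_i^t\to x^*$ for all $i$. By (2), $R_n=\infty$ if $\epsilon-2\alpha\ge4L^2/\mu$.

### B. The Critical Exponent

On quadratics of curvature $h$, an eigenvalue $\omega$ of $W$ gives the characteristic polynomial
$$\chi(r;h,\omega)=\epsilon(r-1)^2+hr(r-1)+\alpha(1-\omega)(2r-1).\tag{4}$$
Solving $\chi=0$ for $\omega$ leads to the set of complex values that would be unstable:
$$\mathcal U=\{\Psi_h(r):|r|>1,\ \mu\le h\le L\},\qquad \Psi_h(r)=1+\frac{\epsilon(r-1)^2+hr(r-1)}{\alpha(2r-1)}.\tag{5}$$
For $0<\theta\le1/2$ and $B\ge1$, define
$$\mathcal E_\theta(B)=\Big\{\frac{B^{1-\theta}u+B^\theta\bar u}{B+1}:u\in\mathbb C,\ |u|\le1\Big\},\qquad\Omega_\theta=\bigcup_{B\ge1}\mathcal E_\theta(B).\tag{6}$$
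We always write $B=e^{2b}$ and $\sigma=1-2\theta$. Then $\mathcal E_\theta(B)$ is the filled ellipse with foci $\pm1/\cosh b$ and semi-axes $\cosh(\sigma b)/\cosh b$ and $\sinh(\sigma b)/\cosh b$. The critical exponent is
$$\gamma\triangleq\sup\{\theta\in(0,1/2]:\Omega_\theta\cap\mathcal U\ne\emptyset\},\tag{7}$$
with $\gamma=0$ if the set is empty. In Section V, $B$ will be the branching factor of a network and $B^\theta$ the amplification of a wave per level.

**Lemma 1.** Let $0<\theta\le1/2$.

- (i) $\Omega_\theta$ is a compact convex subset of the closed unit disk. It contains $\pm1$ and $\pm\mathrm i\sigma/2$.
- (ii) Every $\omega\in\Omega_\theta\setminus\{1\}$ satisfies $|\arg(1-\omega)|\le\arcsin\sigma$.
- (iii) If $B>1$ and $0<\theta'<\theta$, then $\mathcal E_\theta(B)$ lies in the interior of $\mathcal E_{\theta'}(B)$. The union of all $\Omega_\theta$ contains the open unit disk.
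- (iv) If $h>0$ and $\omega\in[-1,1]$, the roots of (4) lie in the open unit disk, except for the root $r=1$ when $\omega=1$.

*Proof.* (i) The semi-axes are at most $1$ and tend to $0$ as $b\to\infty$, which gives compactness. The listed points lie in the ellipses with $b=0$ and $b=1$. Define $T(\cosh b)=\cosh\sigma b$. Its derivative $\sigma\sinh(\sigma b)/\sinh b$ is nonincreasing. Hence $T$ is concave, and so is $u\mapsto uT(1/u)$. The set
$$\{(\omega,u):0<u\le1,\ |\omega-u|+|\omega+u|\le2uT(1/u)\}$$
is therefore convex, and $\Omega_\theta$ is its projection.

(ii) By the Cauchy–Schwarz inequality and $\sinh\sigma b\le\sigma\sinh b$,
$$\sigma\operatorname{Re}\omega+\sqrt{1-\sigma^2}\,|\operatorname{Im}\omega|\le\frac{\sqrt{\sigma^2+\sinh^2\sigma b}}{\cosh b}\le\sigma.$$

(iii) For $b>0$ both semi-axes increase strictly with $\sigma$. They tend to $1$ and $\tanh b$ as $\sigma\to1$.

(iv) Put $a=\alpha(1-\omega)\in[0,\epsilon)$. The product of the roots is $(\epsilon-a)/(\epsilon+h)\in(0,1)$. Moreover, $\chi(1)=a$ and $\chi(-1)=4\epsilon+2h-3a>0$. These three facts give the claim. ∎

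The next lemma says when $\gamma$ vanishes and determines $1/2-\gamma$ up to an absolute factor.

**Lemma 2.** We have $\gamma>0$ if and only if $\alpha(2\epsilon-\mu)>\mu^2$. With $a_0=\min\{\alpha,\mu\}$ and $\delta=\mu/\sqrt{a_0\epsilon}$,
$$\min\Big\{\frac12,\frac{\delta}{12}\Big\}\le\frac12-\gamma\le\frac{5\delta}2.$$

*Proof.* For $r=(1+\mathrm i\tau)/(1-\mathrm i\tau)$ with $\tau>0$, the point $\omega=\Psi_h(r)$ lies in the closure of $\mathcal U$ and satisfies
$$\alpha(1-\omega)=\frac{(4\epsilon+2h)\tau^2-2\mathrm ih\tau}{1+3\tau^2+2\mathrm i\tau}.\tag{8}$$
Expanding shows that $|\omega|^2-1$ has the sign of
$$h^2+\alpha h-2\alpha\epsilon+\tau^2(2\epsilon+h)(2\epsilon+h-3\alpha).\tag{9}$$
If $\alpha(2\epsilon-\mu)>\mu^2$, then (9) is negative for $h=\mu$ and small $\tau$. Thus $\mathcal U$ meets the open unit disk, and $\gamma>0$ by Lemma 1(iii).

Conversely, suppose that $\Omega_\theta$ meets $\mathcal U$. Follow the segment from $0$ to a common point. By Lemma 1(iv) and continuity of roots, we find $h\in[\mu,L]$ and $\omega\in\Omega_\theta$ with $|\omega|<1$ for which (4) has a root on the unit circle. This root is not real, since otherwise $\omega$ would be real. After conjugation, (8) holds for some $\tau>0$. Now (9) gives $\alpha(2\epsilon-\mu)>\mu^2$. In particular, $\mu<\epsilon$ and $\delta^2<2$.

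Since $|1-\omega|\le2$, equation (8) yields $4\epsilon\tau^2\le2\alpha(3\tau^2+5/3)$. Hence $\epsilon\tau^2\le10\alpha/3$ and $\tau^2\le5/3$. The angle $|\arg(1-\omega)|<\pi/2$ is the sum of the absolute arguments of the numerator and denominator in (8). Therefore
$$\tan|\arg(1-\omega)|\ge\frac{h}{(2\epsilon+h)\tau}+\frac{2\tau}{1+3\tau^2}\ge\frac{\mu}{3\epsilon\tau}+\frac\tau3\ge\frac{\delta}{\sqrt{30}}.$$
Lemma 1(ii) gives $\sigma\ge\delta/\sqrt{30+\delta^2}\ge\delta/6$. This proves the lower bound on $1/2-\gamma$.

For the upper bound we may assume $\delta<1/5$. Take $h=\mu$ and $(4\epsilon+2\mu)\tau^2=a_0/2$. Then $\tau\le\mu\tau/a_0\le\delta/\sqrt8$, and (8) gives
$$|1-\omega|<1,\qquad\tan|\arg(1-\omega)|\le\tan(6\delta/\sqrt8)<5\delta/2.$$
So $\omega$ is interior to the rhombus with vertices $\pm1$ and $\pm5\mathrm i\delta/2$. By Lemma 1(i), $\Omega_\theta$ meets $\mathcal U$ when $\sigma=5\delta$. ∎

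## III. Connections with Existing Approaches

### A. Connection with Primal-dual Analyses

The analyses in [1], [3], [4] regard a Newton step as an inexact proximal step and bound its error in the stacked Euclidean norm. Lemma 3 below uses the same device, combined with the monotonicity of the fixed-point residual known from [11]. Since $\|\nabla f(\mathbf 0)\|$ can equal $\sqrt n\,\|\nabla f(\mathbf 0)\|_\infty$, this argument alone gives only $R_n\ge cn^{-1/2}$.

To go further we use the linear response of (3). Let $\mathbf H$ be block diagonal, and define $\mathbf v^t=\nabla f(\mathbf x^t)+\nabla^2f(\mathbf x^t)\mathbf d^t-\mathbf H\mathbf x^{t+1}$. Then (3) becomes
$$\epsilon\mathbf d^t+\mathbf H\mathbf x^{t+1}+\mathbf y^t+\mathbf A\mathbf x^t=-\mathbf v^t.\tag{10}$$
We have $\hat{\mathbf d}=(r-1)\hat{\mathbf x}$ and $\hat{\mathbf y}=\frac r{r-1}\mathbf A\hat{\mathbf x}$. Hence, as formal series,
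$$\mathbf P(r)\hat{\mathbf x}=-(r-1)\hat{\mathbf v},\qquad\mathbf P(r)\triangleq\epsilon(r-1)^2\mathbf I+r(r-1)\mathbf H+(2r-1)\mathbf A.\tag{11}$$
In particular, if $\nabla f(\mathbf x)=\mathbf H\mathbf x+\mathbf c$, then $\hat{\mathbf x}=-r\mathbf P(r)^{-1}\mathbf c$.

### B. Connection with Transient Growth

Transient amplification is known to shrink the basin of a linearly stable equilibrium in fluid mechanics [15]. Amplification from node to node is studied in control as string instability [16].

Several of our tools are classical. The ellipses (6) are the $\ell^{1/\theta}$ spectra of random walks on homogeneous trees [13]. The reduction of the $\ell^s$ numerical range of a symmetric Markov operator to two points, and the angle in Lemma 1(ii), appear in [12]. The passage from resolvent bounds to time decay follows the theory of Ritt operators [14].

Our divergent functions are fitted to a prescribed rotating orbit, as was done for the heavy-ball method in [17]. The imitation of a complex perturbation by a real time-varying one is familiar from the theory of stability radii [18].

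## IV. Convergence Analysis

We control the first $n^2$ iterations in a norm adapted to $\gamma$, and the remaining ones in the Euclidean norm. We begin with the Euclidean estimate. Put
$$\mathbf g^t=\nabla f(\mathbf x^t)+\mathbf y^t,\qquad V^t=\tfrac12\|\mathbf g^t\|_{\mathbf Q^{-1}}^2+\tfrac12\|\mathbf x^t\|_{\mathbf A}^2.$$

**Lemma 3.** With constants independent of $W$,
$$\|\mathbf d^t\|^2\le4V^t/\epsilon,\qquad V^{t+1}\le C\big(\|\mathbf d^t\|^2+\|\mathbf A\mathbf x^{t+1}\|\,\|\mathbf x^{t+1}\|\big).\tag{12}$$
If $M^2\|\mathbf d^t\|_\infty^2\le2\mu(\epsilon-2\alpha)$, then also
$$V^{t+1}\le V^t-c\big(\|\mathbf d^t\|^2+\|\mathbf A\mathbf x^{t+1}\|^2\big).\tag{13}$$

*Proof.* Let $\boldsymbol\Delta=\nabla f(\mathbf x^{t+1})-\nabla f(\mathbf x^t)$ and $\mathbf e=\nabla^2f(\mathbf x^t)\mathbf d^t-\boldsymbol\Delta$. Assumption 2 gives
$$\|\mathbf e\|\le\min\{L,\tfrac M2\|\mathbf d^t\|_\infty\}\,\|\mathbf d^t\|.$$
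By (3),
$$\mathbf g^{t+1}=-\mathbf Q\mathbf d^t-\mathbf e,\qquad\mathbf u\triangleq\mathbf g^{t+1}-\mathbf g^t=\boldsymbol\Delta+\mathbf A\mathbf x^{t+1}.$$
We also have $\epsilon\|\mathbf d^t\|\le\|\mathbf g^t+\mathbf A\mathbf x^t\|$ and $(\epsilon-2\alpha)\mathbf I\preceq\mathbf Q\preceq\epsilon\mathbf I$. These facts imply (12).

Expanding both squares in $V^t$ around time $t+1$, we obtain
$$\begin{aligned}V^{t+1}-V^t&=-\langle\mathbf d^t,\boldsymbol\Delta\rangle-\langle\mathbf Q^{-1}\mathbf e,\mathbf u\rangle-\tfrac12\|\mathbf u\|^2_{\mathbf Q^{-1}}-\tfrac12\|\mathbf d^t\|_{\mathbf A}^2\\&\le-\mu\|\mathbf d^t\|^2+\|\mathbf e\|^2_{\mathbf Q^{-1}}-\tfrac1{4\epsilon}\|\mathbf u\|^2.\end{aligned}$$
Under the stated condition, the middle term is at most $\frac\mu2\|\mathbf d^t\|^2$. Since $\|\mathbf A\mathbf x^{t+1}\|\le\|\mathbf u\|+L\|\mathbf d^t\|$, inequality (13) follows. ∎

The next lemma bounds the linear response uniformly over all networks and all local Hessians.

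**Lemma 4.** Let $\gamma<\theta\le1/2$ and $s=1/\theta$. Suppose the blocks of $\mathbf H$ are symmetric with spectra in $[\mu,L]$. Then for $|r|>1$,
$$(r-1)\mathbf P(r)^{-1}=\sum_{t\ge1}\mathbf K_tr^{-t},\qquad\|\mathbf K_t\|_s\le C_0/t,$$
where $C_0\ge1$ is independent of $W$ and $\mathbf H$.

*Proof.* **Step 1.** Take a complex vector with $\|\mathbf x\|_s=1$. Pair $\mathbf P(r)\mathbf x$ with the vector whose blocks are $\|x_i\|^{s-2}x_i$. Hölder's inequality gives $\|\mathbf P(r)\mathbf x\|_s\ge|\chi(r;h,\omega)|$, where
$$h=\sum_i\|x_i\|^{s-2}x_i^\dagger H_ix_i\in[\mu,L],\qquad\omega=\sum_{i,j}w_{ij}\|x_i\|^{s-2}x_i^\dagger x_j.$$
By Assumption 1, $\omega$ is a convex combination, with weights $w_{ij}(\|x_i\|^s+\|x_j\|^s)/2$, of the numbers
$$\omega_{ij}=\frac{\|x_i\|^{s-2}x_i^\dagger x_j+\|x_j\|^{s-2}x_j^\dagger x_i}{\|x_i\|^s+\|x_j\|^s}.$$
We set $\omega_{ij}=0$ if either block vanishes. If $\|x_i\|\ge\|x_j\|>0$, then $\omega_{ij}$ has the form in (6), with $B=(\|x_i\|/\|x_j\|)^s$ and $u=x_i^\dagger x_j/(\|x_i\|\|x_j\|)$. Convexity gives $\omega\in\Omega_\theta$. Since $\Omega_\theta$ misses $\mathcal U$, the matrix $\mathbf P(r)$ is invertible for $|r|>1$.

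**Step 2.** We claim that $|\chi(r;h,\omega)|\ge c|r-1|$ for $1<|r|\le2$, $h\in[\mu,L]$ and $\omega\in\Omega_\theta$. Otherwise there is a convergent sequence $(r_k,h_k,\omega_k)\to(r,h,\omega)$ along which $\chi/(r_k-1)\to0$.

If $r\ne1$, then $\omega=\Psi_h(r)$ lies in the closure of $\mathcal U$. It is not real by Lemma 1(iv), so it belongs to some $\mathcal E_\theta(B)$ with $B>1$. By Lemma 1(iii), $\Omega_{\theta'}$ meets $\mathcal U$ for every $\theta'<\theta$. This contradicts $\theta>\gamma$.

If $r=1$, then $(1-\omega_k)/(1-r_k)\to h/\alpha>0$. As $|r_k|>1$, we have $\liminf|\arg(1-r_k)|\ge\pi/2$. This contradicts Lemma 1(ii).

**Step 3.** We now know that $\|\mathbf P(r)^{-1}\|_s\le C/|r-1|$ for $1<|r|\le2$. The derivatives of $\mathbf P$ are bounded there, because $\|\mathbf W\|_s\le1$. Differentiating the inverse shows that the second derivative of $(r-1)\mathbf P(r)^{-1}$ has norm at most $C/|r-1|^2$.

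The mean of $|r-1|^{-2}$ over the circle $|r|=1+1/t$ is at most $t/2$. Cauchy's formula on this circle gives $t(t+1)\|\mathbf K_t\|_s\le Ct$. ∎

**Theorem 1.** Under Assumptions 1–3, for every $\theta>\gamma$ there is $c>0$, depending only on $\theta,\mu,L,\alpha,\epsilon$, such that $R_n\ge cn^{-\theta}$ for all $n$.

*Proof.* Replacing $f_i(x)$ by $M^2f_i(x/M)$ rescales the iterates and preserves $\mathcal K$. We may therefore take $M=1$. Choose $s$ with $\gamma<1/s<\min\{\theta,1/2\}$, which is possible by Lemma 2. Put
$$\Lambda=C_0(1+2\ln n),\qquad G=\|\nabla f(\mathbf 0)\|_s\le n^{1/s}\mu^2\mathcal K.$$
It suffices to prove convergence when $G\le c_1/\Lambda^2$, for a sufficiently small constant $c_1\le1/10$.

**Step 1.** We show by induction that $\|\mathbf x^t\|_s\le X\triangleq2\Lambda G$ for $t\le n^2$. Assume this at all earlier times, and let $X'=\max\{X,\|\mathbf x^t\|_s\}$. Take $\mathbf H=\nabla^2f(\mathbf 0)$ in (10). Then
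$$\mathbf v^\tau=\nabla f(\mathbf x^\tau)-\mathbf H\mathbf x^\tau+(\nabla^2f(\mathbf x^\tau)-\mathbf H)\mathbf d^\tau.$$
Since $\|\cdot\|_\infty\le\|\cdot\|_s$, for $\tau<t$ we have
$$\|\mathbf v^\tau\|_s\le G+\tfrac12X^2+X(X+X')\le G+\tfrac52XX'.$$
By (11), $\mathbf x^t=-\sum_{\tau<t}\mathbf K_{t-\tau}\mathbf v^\tau$. Lemma 4 gives
$$\|\mathbf x^t\|_s\le\Lambda(G+\tfrac52XX')\le X/2+5c_1X'\le(X+X')/2.$$
Hence $\|\mathbf x^t\|_s\le X$.

**Step 2.** Since $X\le2c_1$, we have $\|\mathbf d^t\|_\infty\le4c_1$ for $t<n^2$. For small $c_1$, inequality (13) applies at all these times. Also $V^0\le Cnc_1^2$. Summing (13), we find $t_1<n^2$ with
$$\|\mathbf d^{t_1}\|^2+\|\mathbf A\mathbf x^{t_1+1}\|^2\le Cc_1^2/n.$$
As $\|\mathbf x^{t_1+1}\|\le2c_1\sqrt n$, the second bound in (12) gives $V^{t_1+1}\le Cc_1^2$.

**Step 3.** For small $c_1$, the first bound in (12) now verifies the hypothesis of (13). By induction, (13) holds for all $t>t_1$. Thus $\mathbf d^t\to\mathbf 0$ and $\mathbf A\mathbf x^t\to\mathbf 0$. Moreover $\mathbf g^t\to\mathbf 0$, since $\|\mathbf g^{t+1}\|\le(\epsilon+L)\|\mathbf d^t\|$.

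Connectivity gives $x_i^t-\bar x^t\to0$, where $\bar x^t$ is the average of the local variables. The blocks of $\mathbf y^t$ sum to zero, so $\sum_i\nabla f_i(\bar x^t)\to0$. Strong convexity yields $\bar x^t\to x^*$. ∎

## V. Divergent Examples

We now show that the exponent in Theorem 1 cannot be improved when $\epsilon$ is not too large. The network focuses a wave on two root nodes. The objective functions of these nodes turn the resulting displacement into a growing oscillation.

### A. Network Topology

Fix $B>1$, $w_0\in(0,1/2]$ and $w_1\in(0,1/4]$. For large $D$, the network $\mathcal G_D$ consists of two mirror-image halves. Each half has levels $0,\dots,D$, of sizes $n_0=1$ and $n_k=\lfloor B^k\rfloor+1$ for $k\ge1$. The node at level $0$ is the root, denoted by $o$. Put $\Gamma_0=w_1$ and $\Gamma_k=B^{k+1}/(B+1)$ for $k\ge1$.

- Identify the nodes of level $k$ with the $n_k$ equal subintervals of $[0,1]$. Give intervals $I$ and $J$ at levels $k$ and $k+1$ the edge weight $\Gamma_k|I\cap J|$.
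- Join the two roots with weight $w_0$.
- Join each node of level $D$ to its mirror image with weight $1/4$.
- Place an expander on level $D$, with equal edge weights totalling at most $1/4$ at each node. Here we use that graphs of bounded degree and uniformly positive Laplacian gap exist in every sufficiently large size [19].

The off-diagonal row sums are less than $1$. For instance, they equal $B^k/n_k$ at levels $2\le k<D$. Completing the diagonal gives a matrix $W$ satisfying Assumption 1. The network has $n=\Theta(B^D)$ nodes. In this section, constants may depend on $B,w_0,w_1$ and the other fixed choices, but not on $D$.

**Lemma 5.** The networks $\mathcal G_D$ have bounded degree, and $\hat\lambda_{\min}(I_n-W)\ge c$.

*Proof.* The degree bound holds because $1\le n_{k+1}/n_k\le C$. Given $x\in\mathbb R^n$, subtract a constant so that its mean over the two last levels is zero. Let $\mathcal Q=x^T(I_n-W)x$. These two levels form the product of an expander and an edge, so their contribution to $\|x\|^2$ is at most $C\mathcal Q$.

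In either half, view the values at level $k$ as a step function $X_k\in L^2[0,1]$. The edges to the next level contribute $\mathcal Q_k=\Gamma_k\|X_k-X_{k+1}\|^2$ to $\mathcal Q$. The triangle inequality gives
$$\sqrt{n_k}\,\|X_k\|\le CB^{(k-D)/2}\sqrt{n_D}\,\|X_D\|+C\sum_{l=k}^{D-1}B^{(k-l)/2}\sqrt{\mathcal Q_l}.$$
Square and sum over $k$. Young's convolution inequality yields $\|x\|^2\le C\mathcal Q$. ∎

Our iterates will be odd under the reflection of $\mathcal G_D$, so we identify vectors with their restrictions to one half. Let $A$ be the matrix of $\alpha(I_n-W)$ on odd vectors. It is symmetric with spectrum in $[0,2\alpha]$, and $A_{oo}=\alpha(2w_0+w_1)$.

Let $H$ be diagonal, with entry $m\in(\mu,L)$ at the root and $h\in[\mu,L]$ elsewhere. Define $P(r)$ from $A$ and $H$ as in (11). For a unit vector $x$, the number $x^\dagger P(r)x$ has the form (4) with $\omega\in[-1,1]$. Lemma 1(iv) therefore gives
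$$\|P(r)^{-1}\|\le\frac1{\epsilon(|r|-1)^2},\qquad|r|>1.\tag{14}$$
The same bound holds for every principal submatrix of $P(r)$.

### B. A Growing Oscillation at the Root

Let $\mathcal D\subset\mathbb C$ be the open disk with diameter $[\mu,L]$. We will see that a symmetric $2\times2$ Hessian can act on any one given step as multiplication by any $\nu\in\mathcal D$. This motivates the polynomial
$$\Phi_0(r)=(\epsilon+\nu)(r-1)^2+m(r-1)+2\alpha w_0(2r-1).$$
We call $(m,\nu,w_0,w_1)$ a *trigger* if there is $\beta>1$ such that $\Phi_0$ has exactly one zero in $|r|>\beta$, counted with multiplicity, and
$$|\Phi_0(r)|>\alpha w_1(2|r|+1)+\frac{\alpha^2w_1^2(2|r|+1)^2}{\epsilon(|r|-1)^2}\quad\text{on }|r|=\beta.\tag{15}$$
This property persists under small changes of $\nu$.

Define complex vectors $z^j$ on the half network by $z^0=0$ and $z^1=e_o$, the unit vector at the root. For $j\ge1$, let
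$$\big(\epsilon I+H+(\nu-m)e_oe_o^T\big)(z^{j+1}-z^j)=-\Big(Hz^j+Az^j+A\sum_{l\le j}z^l\Big).\tag{16}$$

**Lemma 6.** Fix a trigger, $B$ and $h$. After an arbitrarily small change of $\nu$, the following holds for all large $D$: $|z_o^j|\to\infty$, and $|z_o^j-z_o^l|\ge c$ whenever $j\ne l$.

*Proof.* A signal advances one level per iteration, so $z_o^j$ is the same for all $D\ge j$. By (16),
$$z_o^{j+1}=z_o^j-\frac{(m+2A_{oo})z_o^j+\ell_j}{\epsilon+\nu},$$
where $\ell_j$ is a linear combination of $z_o^1,\dots,z_o^{j-1}$ whose coefficients do not depend on $\nu$. Hence, for $j\ge1$, $z_o^j$ is a polynomial of degree exactly $j-1$ in $1/(\epsilon+\nu)$. Avoiding countably many values of $\nu$, we make $z_o^0,\dots,z_o^D$ distinct for every $D$. Fix such a $\nu$.

Taking generating series in (16) and eliminating the non-root nodes gives
$$\hat z_o(r)=\frac{(\epsilon+\nu)(r-1)}{\Phi(r)},\qquad\Phi(r)=\Phi_0(r)+\alpha w_1(2r-1)-\alpha^2(2r-1)^2u^T\tilde P(r)^{-1}u.$$
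Here $\tilde P$ is $P$ with the root deleted, and $u$ lists the weights from the root to level $1$, so $\|u\|\le w_1$. By (14), $|\Phi-\Phi_0|$ is at most the right side of (15) for all $|r|>1$.

Rouché's theorem, applied to $r^{-2}\Phi$ in the exterior of $|r|=\beta$, shows that $\Phi$ has exactly one zero $r_D$ there, and that it is simple. Inequality (15) also holds on an annulus $\beta\le|r|\le\beta'$ with $\beta'>\beta$, and for all large $|r|$. Thus $\beta'<|r_D|\le C$, and Cauchy's estimate gives $|\Phi'(r_D)|\le C$. The residue theorem now yields, uniformly in $D$,
$$z_o^j=\kappa_Dr_D^{\,j-1}+O(\beta^j),\qquad|\kappa_D|=\Big|\frac{(\epsilon+\nu)(r_D-1)}{\Phi'(r_D)}\Big|\ge c.$$
So there is $J$, independent of $D$, such that $|z_o^j|\ge1+\max_{l<j}|z_o^l|$ for all $j\ge J$. For $D\ge J$, the first $J$ values are fixed and distinct. ∎

### C. Construction of the Objective Functions

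**Lemma 7.** Fix a trigger and $B>1$. For all large $D$, there are $C^\infty$ functions on $\mathcal G_D$, with $p=3$ and satisfying Assumption 2, such that $x^*=0$ and $\|\mathbf x^t\|\to\infty$. All but two of the functions are quadratic. If $\mathcal E_{\theta'}(B)$ meets $\mathcal U$ and $0<\theta<\theta'$, the functions can be chosen with $\mathcal K\le Cn^{-\theta}$.

*Proof.* **Step 1.** We first choose the linear terms. If $\mathcal E_{\theta'}(B)$ meets $\mathcal U$, choose $h\in[\mu,L]$ and $|r_0|>1$ with $\omega\triangleq\Psi_h(r_0)\in\mathcal E_{\theta'}(B)$. For the first assertion alone, any such $h$ and $r_0$ will do, without the membership condition.

Let $\psi$ take the value $\psi_k$ on level $k$. Require $\psi_0=1$, and $P(r_0)\psi=0$ on levels $0,\dots,D-1$. These conditions determine the $\psi_k$ successively, independently of $D$. For $k\ge2$ they read
$$\frac{\Gamma_k}{n_k}\psi_{k+1}+\Big(1-\frac{B^k}{n_k}\Big)\psi_k+\frac{\Gamma_{k-1}}{n_k}\psi_{k-1}=\omega\psi_k.$$
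As $k\to\infty$, this recurrence tends to $B\psi_{k+1}+\psi_{k-1}=(B+1)\omega\psi_k$. The characteristic roots of the limit are $e^{-b\pm u}$, where $\cosh u=\omega\cosh b$.

Membership in $\mathcal E_{\theta'}(B)$ means $|\operatorname{Re}u|\le(1-2\theta')b$. Both roots then have modulus at most $B^{-\theta'}$. In a suitable norm, all but finitely many transfer matrices of the recurrence therefore have norm at most $B^{-\theta}$. Hence $|\psi_k|\le CB^{-\theta k}$.

The vector $(c_i)\triangleq P(r_0)\psi$ is supported on level $D$ and is constant there. Multiply $\psi$ by a complex number of modulus one to make it real. Under the membership condition,
$$\max_i|c_i|\le CB^{-\theta D}\le Cn^{-\theta}.\tag{17}$$

**Step 2.** We next show that the wave displaces the root by a fixed amount. Run Newton tracking on the scalar quadratics $\frac12H_{ii}\xi^2+c_i\xi$, with the sign of $c_i$ reversed on the mirror half. Call the iterates $\xi^t$. By (11) and (14), their generating series converges for $|r|>1$, and $\hat\xi_o(r_0)=-r_0\psi_0$. Thus
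$$\sum_{t\ge1}|\xi_o^t|\,|r_0|^{-t}\ge1.$$
Put $\rho=|r_0|^{1/2}$, and let $t_0\ge1$ maximize $|\xi_o^t|\rho^{-t}$. The maximum is at least $\rho-1$, and $|\xi_o^t|\le|\xi_o^{t_0}|/\rho$ for $t<t_0$. Therefore $\xi_o^{t_0}$ is at distance at least $\delta_0\triangleq(\rho-1)^2/\rho$ from every earlier root iterate, including $\xi_o^0=0$.

**Step 3.** We now prescribe a divergent trajectory. Fix $\nu$ as in Lemma 6. Choose $\eta>0$ so that $m$ and $\nu$ lie in the disk with diameter $[\mu+3\eta,L-3\eta]$. Write points of $\mathbb R^3$ as $(\xi,z)\in\mathbb R\times\mathbb C$, and set
$$f_i(\xi,z)=\tfrac h2(\xi^2+|z|^2)+c_i\xi\quad(i\ne o),\qquad\tilde f_o(\xi,z)=\tfrac m2(\xi^2+|z|^2)\pm\varphi(\xi-\xi_o^{t_0}).$$
Here $\varphi$ is a fixed smooth odd function supported in $(-\delta_0/2,\delta_0/2)$, with $\varphi'(0)>0$ and $|\varphi''|\le\eta$. Each mirror node receives the reflected function $x\mapsto f_i(-x)$, which keeps the iterates odd.

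Up to time $t_0$ the iterates are $(\xi_i^t,0)$. Choose the sign in $\tilde f_o$ so that $q_o^{t_0}=(q,0,0)$ satisfies $|q|\ge\varphi'(0)$. At each time $t_0+j$ with $j\ge0$, let the root use the gradient of $\tilde f_o$, but the Hessian $\nabla^2\tilde f_o+E_j$, where the matrices $E_j$ are as follows.

Take $E_0=\eta(e_1e_2^T+e_2e_1^T)$. The $z$-component of the root's step at time $t_0$ is then the real number
$$\lambda=\frac{\eta q}{(\epsilon+m)^2-\eta^2},\qquad|\lambda|\ge c.$$
For $j\ge1$, put $\Delta_j=z_o^{j+1}-z_o^j\ne0$, and define a real-linear map of $\mathbb C$ by
$$S_ju=\frac{L+\mu}2\,u+\Big(\nu-\frac{L+\mu}2\Big)\frac{\Delta_j}{\bar\Delta_j}\,\bar u.$$
This map is symmetric, its eigenvalues lie in $[\mu+3\eta,L-3\eta]$, and $S_j\Delta_j=\nu\Delta_j$. Take $E_j=\operatorname{diag}(0,S_j-mI_2)$.

Comparing (3) with (16) shows by induction that the $z$-components at time $t_0+j$ are exactly $\lambda z^j$. Let $X_j\in\mathbb R^3$ be the root iterate at that time. By Lemma 6, $\|X_j\|\to\infty$. By Lemma 6 and Step 2, there is $\delta_1>0$, independent of $D$, such that the points $X_j$ are at distance at least $3\delta_1$ from each other and from all root iterates before time $t_0$.

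**Step 4.** It remains to realize the prescribed Hessians by one function. Choose a smooth $\Xi:\mathbb R^3\to[0,1]$ that equals $1$ near the origin, is supported in the ball of radius $\delta_1$, and satisfies
$$\|x\|\,\|\nabla\Xi(x)\|+\|x\|^2\|\nabla^2\Xi(x)\|\le\frac\eta{2L}.$$
For example, take $\Xi(x)=\Xi_0(N^{-1}\ln(\|x\|/\delta_1))$ with $N$ large, where $\Xi_0$ decreases smoothly from $1$ to $0$ on $[-1,0]$. Define
$$f_o(x)=\tilde f_o(x)+\frac12\sum_{j\ge0}\Xi(x-X_j)\,(x-X_j)^TE_j(x-X_j).$$
The supports in the sum are disjoint and locally finite, and they contain no root iterate from before time $t_0$. At $X_j$, the sum has gradient zero and Hessian $E_j$. Hence Newton tracking with $f_o$ follows the trajectory of Step 3.

Since $\|E_j\|\le L$, the Hessian of $f_o$ is everywhere within $2\eta$ of a convex combination of $mI_3$ and some $mI_3+E_j$. These matrices have spectra in $[\mu+2\eta,L-2\eta]$. Thus $\mu I_3\preceq\nabla^2f_o\preceq LI_3$. The third derivatives are bounded independently of $D$, so we may take $M\le C$.

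Finally, the sum of all local functions is even, so $x^*=0$. Since $\nabla f_o(0)=0$, inequality (17) gives the bound on $\mathcal K$. ∎

### D. The Exact Exponent

**Theorem 2.** Under Assumptions 1–3, let $a_0=\min\{\alpha,\mu\}$ and suppose that
$$\epsilon<\max\Big\{\frac L2-\mu,\ \frac{a_0(L-\mu)^2}{4(\mu+a_0)^2}-\frac L2\Big\}.\tag{18}$$
Then
$$\lim_{n\to\infty}\frac{\ln R_n}{\ln n}=-\gamma.$$
Moreover, for every $\theta\in(0,\gamma)$ there are arbitrarily large networks, of bounded degree and with spectral gap bounded away from zero, on which Newton tracking diverges for an instance with $p=3$, $x_i^0=x^*$ for all $i$, and $\mathcal K\le Cn^{-\theta}$.

*Proof.* We first construct a trigger. Take $w_0=a_0/(2\alpha)$. A quadratic $c_2r^2+c_1r+c_0$ with roots $r_1,r_2$ satisfies the Schur–Cohn identity
$$(|c_2|^2-|c_0|^2)^2-|\bar c_2c_1-c_0\bar c_1|^2=|c_2|^4(1-|r_1|^2)(1-|r_2|^2)|1-r_1\bar r_2|^2.$$
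For $\Phi_0$ we have $c_2=\epsilon+\nu$, $c_1=-2c_2+m+2a_0$ and $c_0=c_2-m-a_0$. The left side then equals
$$4a_0(m+a_0)^2\Big[\epsilon+\operatorname{Re}\nu-\frac m2-\frac{3a_0}4-\frac{a_0(\operatorname{Im}\nu)^2}{(m+a_0)^2}\Big].$$
If $\epsilon$ is below the first term in (18), take $m$ near $L$ and $\nu$ near $\mu$. If it is below the second, take $m$ near $\mu$ and $\nu$ near $\frac{L+\mu}2+\mathrm i\frac{L-\mu}2$. In both cases the bracket is negative, so $|r_1|<1<|r_2|$ after relabeling. Choose $\beta\in(1,|r_2|)$, and then choose $w_1$ small enough for (15).

For $0<\theta<\gamma$, definition (7) provides $\theta'>\theta$ and $B$ such that $\mathcal E_{\theta'}(B)$ meets $\mathcal U$. Here $B>1$ by Lemma 1(iv). Lemmas 5 and 7 give the stated examples. The sizes of consecutive networks $\mathcal G_D$ have bounded ratio, so $R_n\le Cn^{-\theta}$ for all large $n$.

If $\gamma=0$, the first assertion of Lemma 7 gives $R_n\le C$ for all large $n$. In both cases Theorem 1 supplies the matching lower bound. ∎

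### E. Effect of Tuning

The networks in Theorem 2 depend on the parameters of the algorithm. In the next result the networks are fixed first, so the parameters may be tuned with knowledge of their spectral bounds.

**Theorem 3.** For every $\theta\in(0,1/2)$ there are a constant $S$ and a sequence of growing networks, of bounded degree and with spectral gap bounded away from zero, all depending only on $\theta$, with the following property. For all $0<\mu<L$ and $\epsilon>2\alpha>0$, at least one of two statements holds.

- (i) Every network of the sequence has a quadratic instance satisfying Assumption 2 with
$$\limsup_{t\to\infty}\|\mathbf x^t-1_n\otimes x^*\|^{1/t}\ge1-S\mu/L.$$
- (ii) Every sufficiently large network of the sequence has a divergent instance satisfying Assumption 2 with $\mathcal K\le Cn^{-\theta}$.

*Proof.* Fix $\theta'\in(\theta,1/2)$, and let $\sigma=1-2\theta'$. Choose $b>0$ so small that $\ell\triangleq1-1/\cosh b$ satisfies
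$$3\sqrt\ell<\frac{\cosh\sigma b-1}{\cosh b-1}.\tag{19}$$
This is possible because the right side tends to $\sigma^2$ as $b\to0$. Take the networks $\mathcal G_D$ with $B=e^{2b}$ and $w_0=w_1=1/4$. Put $S=\max\{50,4/\ell\}$.

*Case 1: $\epsilon>L/50$.* On identical quadratics of curvature $\mu$ with $x^*\ne0$, the error contracts by exactly $\epsilon/(\epsilon+\mu)\ge1-50\mu/L$. Thus (i) holds.

*Case 2: $\epsilon\le L/50$ and $\alpha<\mu/\ell$.* Take $f_i(x)=\frac L2x^2+c_ix$, where $(c_i)$ is an eigenvector of $W$ with eigenvalue $\omega<1$. Then $x^*=0$. Put $a=\alpha(1-\omega)$ and $u=2a/L$. We have $\chi(1;L,\omega)=a>0$ and $\chi(1-u;L,\omega)=\epsilon u^2-a<0$. By (11), $\hat{\mathbf x}$ has a pole in $(1-4\alpha/L,1)$. Thus (i) holds.

*Case 3: $\epsilon\le L/50$ and $\alpha\ge\mu/\ell$.* Take $m=L/2$, $\nu=2\mu<\epsilon$ and $\beta=2$. On $|r|=2$, the term $m(r-1)$ has modulus at least $25\epsilon$. The moduli of the other two terms of $\Phi_0$ and the right side of (15) sum to less than $21\epsilon$. By Rouché's theorem, we have a trigger.

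In (8), take $h=\mu$ and $(4\epsilon+2\mu)\tau^2=\alpha\ell$. Then $\tau\le\sqrt{\ell/8}$, and
$$\Big|\frac{1-\omega}\ell-1\Big|\le\frac{2\mu\tau}{\alpha\ell}+3\tau^2+2\tau\le7\tau<3\sqrt\ell.$$
By (19), the distance from $\omega$ to the focus $1-\ell$ is less than $(\cosh\sigma b-1)/\cosh b$. So $\omega$ is interior to $\mathcal E_{\theta'}(B)$, and this ellipse meets $\mathcal U$. Lemma 7 gives (ii). ∎

**Remark 1.** Alternative (i) can be avoided, so Theorem 3 describes a real trade-off. Suppose $\mathbf P(r)\mathbf x=\mathbf 0$ with $r\ne1$ and $\mathbf x\ne\mathbf 0$. If $r$ is not real, pairing with $\mathbf x$ gives $|r|^2\le\epsilon/(\epsilon+\mu)$. Otherwise $r=1-u\in(0,1)$, and
$$(1-2u)\mathbf A\mathbf x=u\mathbf N\mathbf x,\qquad \mathbf N=(1-u)\mathbf H-\epsilon u\mathbf I.$$
If $u<\frac{\mu}{2(\epsilon+\mu)}$, then $\mathbf 0\prec\mathbf N\preceq L\mathbf I$ and $\mathbf x$ is $\mathbf N$-orthogonal to the consensus vectors. This implies $uL\ge(1-2u)\alpha\hat\lambda_{\min}(I_n-W)$. Hence, on our networks, the tuning $\epsilon=4\alpha=\sqrt{\mu L}$ has convergence factor $1-\Omega(\sqrt{\mu/L})$ on all quadratics. For large $L/\mu$, it falls under (ii).

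## VI. CONCLUSIONS

For $\epsilon>2\alpha$, Newton tracking admits a local convergence theorem without the heavy regularization (2), with a per-node threshold of at least $n^{-\gamma-o(1)}$. Under (18), this exponent is exact. If in addition $\alpha(2\epsilon-\mu)>\mu^2$, then bounds on the degrees and the spectral gap cannot in general provide a basin that is independent of the network size.

The lower bounds concern the worst case. The two nonquadratic functions are fitted to a single trajectory, and we make no claim about typical data or about the persistence of divergence under perturbations. We have not determined the factor $n^{o(1)}$, nor whether the exponent is attained for parameters that satisfy neither (18) nor the global condition.
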